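# On the First Batch of Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design that batch Thompson sampling with hallucinated observations produces before its first reward arrives. We find its worst-case efficiency, including the leading constant, and show that it can cycle forever. The analysis also yields a rescaling of the sample that closes the logarithmic gap between the frequentist regret bounds of Thompson sampling and UCB for Matérn and squared exponential kernels.

## 1 Introduction

Batch Bayesian optimization chooses several evaluations of an expensive function before seeing any of their outcomes. A standard way to keep these evaluations apart is *hallucination* [6]: the covariance of the Gaussian process (GP) is conditioned on the pending queries, and its mean is left unchanged. Chowdhury and Gopalan [5] combine this device with upper confidence bounds (IGP-BUCB) and with Thompson sampling (GP-BTS).

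Until the first reward arrives the mean is zero, so each algorithm reduces to a rule for experimental design. For IGP-BUCB the rule is uncertainty sampling, which is well understood [6, 21, 23]. For GP-BTS the rule is to query the maximizer of a centered posterior sample. We ask what design this produces, and know of no earlier study of the question. The nearest results show that variance-inflated Thompson sampling divides its queries evenly among tied *independent* arms [7, 24]. A noiseless relative of the rule appears in hyperspectral unmixing [12].

**Contributions.** We prove that for the usual kernels, the first batch of GP-BTS has the same variance guarantee as uncertainty sampling. For kernels of rank $r$, however, its worst-case normalized variance is $(1+o(1))\,r^2/(4\ln r)$, against $r$ for the optimal design. We then show that the rule can imitate fictitious play in any symmetric game, so that it need not converge. Finally, we show that GP-BTS with a smaller sampling scale attains the regret rate of IGP-BUCB, without discretization. This improves the bounds of [4, 5, 19] by a factor $\sqrt{\ln T}$.

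## 2 Problem Statement

Let $D\subset\mathbb R^d$ be compact, possibly finite. Let $k$ be a continuous kernel with $k(x,x)\le1$ such that $GP(0,k)$ has continuous sample paths. In round $t$ an algorithm queries $x_t\in D$, and it later receives $y_t=f(x_t)+\epsilon_t$. As in [5], $\|f\|_k\le B$ and the noise is conditionally $R$-sub-Gaussian. Round $t$ may use only $y_1,\dots,y_{\mathcal S(t)}$, where $t-M\le \mathcal S(t)\le t-1$.

Fix $\lambda>0$. The posterior kernels are $k_0=k$ and
$$k_t(x,x')=k_{t-1}(x,x')-\frac{k_{t-1}(x,x_t)\,k_{t-1}(x_t,x')}{\lambda+\sigma_{t-1}^2(x_t)},\qquad \sigma_t^2(x):=k_t(x,x).\tag{1}$$
We write $\mu_t$ for the posterior mean given $y_1,\dots,y_t$. The maximum information gain $\gamma_n$ is the supremum of $\frac12\sum_{t\le n}\ln(1+\sigma^2_{t-1}(x_t)/\lambda)$ over query sequences.

**Performance measures.** We judge a design $x_1,\dots,x_n$ by
$$\bar\sigma_n:=\max_{x}\sigma_n(x)\qquad\text{and}\qquad W_n:=\mathbb E_{Z\sim GP(0,k_n)}\max_x Z(x).$$
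The first is the G-criterion of optimal design. The second, the *width*, bounds the Bayesian simple regret of recommending the maximizer of $\mu_n$. For a full run we use the regret $R_T=\sum_{t\le T}(f(x^\star)-f(x_t))$, where $x^\star$ maximizes $f$.

**Complexity parameters.** Let $K_n$ be the size of a $1/n$-net of $D$ in the distance $\|k(x,\cdot)-k(x',\cdot)\|_k$. We call $\ell_n\ge1$ a *selection constant* if
$$\mathbb E\,Z(X)\le\sqrt{\ell_n}\Big(\sqrt{\mathbb E\,\sigma_t^2(X)}+1/n\Big)\tag{2}$$
for every posterior kernel $k_t$, for $Z\sim GP(0,k_t)$, and for every random point $X$, which may depend on $Z$. Lemma 3 gives $\ell_n=2\ln|D|$ for finite sets, $\ell_n=O(\ln n)$ for Matérn kernels, and $\ell_n=O(\ln\ln n)$ for the squared exponential (SE) kernel. Throughout, $C$ denotes an absolute constant.

## 3 Algorithms

**GP-BTS.** In round $t$, GP-BTS [5] draws a fresh sample $Z_t\sim GP(0,k_{t-1})$ and queries
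$$x_t\in\operatorname*{argmax}_{x\in D}\ \mu_{\mathcal S(t)}(x)+v_tZ_t(x),$$
where $v_t>0$ is the sampling scale. We maximize over $D$ itself rather than over a grid, and break ties measurably. The symbols $\mathbb E_{t-1}$ and $\mathbb P_{t-1}$ condition on everything that precedes the draw of $Z_t$.

**The Thompson design.** While $\mathcal S(t)=0$, the mean vanishes and the scale has no effect, so
$$x_t\in\operatorname*{argmax}_{x\in D}Z_t(x),\qquad Z_t\sim GP(0,k_{t-1}).\tag{3}$$
We call the infinite sequence (3) the *Thompson design*. Its first $M$ points form the first batch.

**Uncertainty sampling.** In the same situation IGP-BUCB maximizes $\sigma_{t-1}$, which guarantees $\bar\sigma_n^2\le(2\lambda+1)\gamma_n/n$ [6, 21]. For a kernel of rank $r$ this is Wynn's algorithm with a ridge term. The normalized information matrix of Wynn's algorithm converges to the D-optimal one [23]. Its normalized variance $n\bar\sigma_n^2/\lambda$ therefore tends to $r$, the least possible value [10].

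## 4 Efficiency and Regret Bounds for GP-BTS

A point of large variance may almost never win the maximization in (3), because it competes with all the other points at once. Our bounds rest on two observations. When such a point receives a large sample value, the winner must be correlated with it. Moreover, this needs to happen in only a small fraction of the rounds.

**Theorem 1 (Variance bound for the Thompson design).** *Let $0<\delta\le1/2$ and $\Gamma\ge\gamma_n+\ln(1/\delta)+3$. With probability at least $1-\delta$,*
$$\bar\sigma_n^2\le\frac{C(1+\lambda)}{n}\Big(\frac{\ell_n}{\ln\Gamma}\,\Gamma+\sqrt\Gamma\,\ln\frac{2K_n}{\delta}\Big).$$

The standard bounds on $\gamma_n$ allow $\Gamma\asymp(\ln n)^{d+1}$ for the SE kernel [18]. For Matérn kernels with $\nu>1/2$ they allow $\Gamma=n^{d/(2\nu+d)}\,\mathrm{polylog}(n)$ [8]. In both cases $\ell_n=O(\ln\Gamma)$ and $\ln K_n=O(\sqrt\Gamma)$. Hence $\bar\sigma_n^2=O(\Gamma/n)$ for fixed $\delta$, as for uncertainty sampling.

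The next result shows that a loss of the form $\ell_n/\ln\Gamma$ does occur for other kernels, and finds its constant.

**Theorem 2 (Worst-case efficiency).** *Let $K\ge r\ge2$ and $L:=r(1-K^{-2/r})$, so that $L\le\min\{r,2\ln K\}$. Consider the Thompson design for kernels of rank $r$ on at most $K$ points.*

*(a) Almost surely, $\limsup_n nW_n^2/\lambda\le rL$.*

*(b) Let $G(r,K)$ be the least number such that $\limsup_n n\bar\sigma_n^2/\lambda\le G(r,K)$ almost surely for every such kernel. As $r\to\infty$, uniformly in $K$,*
$$G(r,K)\le(1+o(1))\,\frac{rL}{2\ln(rL)}.$$

*(c) If $\ln K/\ln r\to\infty$, then equality holds in (b), even with $\liminf$ in place of $\limsup$.*

Part (a) is exactly the bound that Lemma 2 gives for the G-optimal design. Thus Thompson sampling loses nothing in this width guarantee. For the variance, the loss depends on the number of points:

- With $K=r^{\alpha}$ points, the variance is within a factor $\alpha+o(1)$ of optimal.
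- With $\ln K\gg r$, the worst-case factor is $(1+o(1))\,r/(4\ln r)$.

We state these bounds with $\limsup$ because the design need not have a limit. Given a payoff matrix $A\in\mathbb R^{q\times q}$ and a probability vector $p$, call $j$ an *$\varepsilon$-best response* to $p$ if $(Ap)_j\ge\max_i(Ap)_i-\varepsilon$. Fictitious play [3] repeatedly plays a best response to the frequencies of past play.

**Theorem 3 (The Thompson design imitates fictitious play).** *Let $q\ge2$, $A\in\mathbb R^{q\times q}$ and $0<\varepsilon<1$. There is a finite set $D=D^1\sqcup\dots\sqcup D^q$ such that, for every probability vector $p_0$ and every large $t_0$, some kernel on $D$ has the following property. Define $j_t$ by $x_t\in D^{j_t}$, and put*
$$p_t:=\frac{t_0p_0+e_{j_1}+\dots+e_{j_t}}{t_0+t}.$$
*With probability $1-O(1/t_0)$, for all $t\ge1$ simultaneously,*
$$\mathbb P_{t-1}\big[j_t\text{ is an $\varepsilon$-best response to }p_{t-1}\big]\ge1-\varepsilon.$$

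Fictitious play can cycle [17], and this behaviour carries over.

**Corollary 1 (Non-convergence).** *For every $\delta>0$ there is a kernel on a finite set for which, with probability at least $1-\delta$, neither the empirical distribution of the Thompson design nor the rescaled kernel $nk_n$ converges.*

We now return to runs with feedback. The analyses in [4, 5] choose $v_t$ so large that the sample is optimistic with constant probability. Applied at $x^\star$, the argument behind Theorem 1 shows that a probability polynomially small in $\Gamma$ is enough.

**Theorem 4 (Regret bound for rescaled GP-BTS).** *Let $\Gamma\ge\gamma_T+\ln T+3$, $\beta:=2\big(B+R\sqrt{2\Gamma/\lambda}\big)$ and $\tau_M:=\sup\{t\ge0:t\le2M\gamma_t\}$. With $v_t=\beta\sqrt{2/\ln\Gamma}$ and no initialization, GP-BTS satisfies*
$$\mathbb E R_T\le C\beta\sqrt{(1+\lambda)\,T\,\Gamma\Big(1+\frac{\ell_T}{\ln\Gamma}\Big)}+2B(\tau_M+1).$$

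For SE and Matérn kernels, with $\Gamma$ as above, this is $O(\Gamma\sqrt T+\tau_M)$. The leading term is that of IGP-BUCB. The best earlier bound we know for batch Thompson sampling is due to Takeno and Iwazaki [19], for a variant without hallucination. It has leading term $\Gamma\sqrt{T\ln T}$ and an additive term of the same form as ours.

The factor $\sqrt{\ln T}$ is present even for $M=1$ [4]. It is attributed in [5] to the discretization, whose removal is left open there. Roy et al. [13] avoid discretization, with rates stated up to logarithmic factors. For independent arms, reduced exploration is known to remove a similar logarithm [9].

***Remark.*** Theorem 4 holds in expectation, and makes no claim about the original scale $v_t$. It compares Thompson sampling with UCB. Elimination methods attain $\tilde O(\sqrt{T\gamma_T})$ plus a delay term [11, 20], which is smaller for Matérn kernels.

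**Challenges and future work.** The kernels in Corollary 1 have large rank. We do not know the least rank at which convergence fails, or whether it can fail almost surely. We also do not know whether the factor $\alpha$ is attained when $K=r^\alpha$ for a fixed $\alpha>1$.

# Appendix

## A Relevant Definitions and Results

**Lemma 1 (Known bounds).**

*(i) For every query sequence, $\sum_{t\le n}\sigma^2_{t-1}(x_t)\le(2\lambda+1)\gamma_n$.*

*(ii) With probability at least $1-\delta$, for all $t$ and $x$,*
$$|f(x)-\mu_t(x)|\le\Big(B+R\sqrt{2(\gamma_t+\ln(1/\delta))/\lambda}\Big)\sigma_t(x).$$

*(iii) If $X_t\in[0,1]$ is adapted, then with probability at least $1-\delta$,*
$$\sum_{t\le n}\mathbb E_{t-1}X_t\le2\sum_{t\le n}X_t+2\ln(1/\delta).$$

**Proof.** For (i) and (ii), see [5, proof of Lemma 1, and Lemma 3]. For (iii), note that $e^{-x}\le1-x/2$ on $[0,1]$. So $\exp\sum_t(\frac12\mathbb E_{t-1}X_t-X_t)$ is a supermartingale, and Markov's inequality applies. ∎

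The next lemma is the Gaussian rate-distortion bound [16]. Using information to control a selected value follows [14, 15].

**Lemma 2 (Selection from a finite set).** *Let $g\sim\mathcal N(0,I_r)$, and let the random vector $Y\in\mathbb R^r$ take at most $K$ values. Then $\mathbb E\langle g,Y\rangle\le\sqrt{L\,\mathbb E|Y|^2}$, where $L=r(1-K^{-2/r})$.*

**Proof.** Put $\hat g=\mathbb E[g\mid Y]$. Gaussians maximize entropy for a given second moment, so
$$\ln K\ge I(g;Y)\ge\frac r2\ln\frac{r}{\mathbb E|g-\hat g|^2}.$$
Hence $\mathbb E|\hat g|^2=r-\mathbb E|g-\hat g|^2\le L$. Apply Cauchy–Schwarz to $\mathbb E\langle g,Y\rangle=\mathbb E\langle\hat g,Y\rangle$. ∎

**Lemma 3 (Selection constants for common kernels).** *One may take $\ell_n=2\ln|D|$ if $2\le|D|<\infty$, $\ell_n=O(\ln n)$ for a Matérn kernel, and $\ell_n=O(\ln\ln n)$ for an SE kernel. The implied constants depend only on $k$ and $D$.*

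**Proof.** The finite case follows from Lemma 2 by writing $Z(x)=\langle g,\psi(x)\rangle$.

In the other cases we find a centered process $P$, jointly Gaussian with $Z$ and with standard deviation $\sigma_P$, such that
$$\mathbb E\sup_x|Z(x)-P(x)|\le\frac1{3n}\qquad\text{and}\qquad\mathbb EP(X)\le\sqrt{\ell_n\,\mathbb E\sigma_P^2(X)}.\tag{4}$$
The first inequality gives $\sigma_P\le\sigma_t+\sqrt{\pi/2}/(3n)$, so (4) implies (2).

*Matérn kernels.* Let $P(x)=Z([x])$, where $[x]$ is the nearest point of a Euclidean net. The kernel distance is Hölder continuous. By Dudley's entropy bound, a net of size $n^{O(1)}$ gives the first inequality in (4) when $Z$ is a prior sample. A prior sample is a sample from $GP(0,k_t)$ plus an independent centered process, so Jensen's inequality extends this to every $k_t$. The second inequality is the finite case.

*SE kernel.* After rescaling $x$,
$$Z(x)=e^{-|x|^2/2}\sum_{\alpha\in\mathbb N^d}\zeta_\alpha\frac{x^\alpha}{\sqrt{\alpha!}},$$
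where the $\zeta_\alpha$ are centered, jointly Gaussian and of variance at most one. Let $P$ keep the terms of degree at most $m$. If $D\subset[-\rho,\rho]^d$, the expected supremum of the remainder is at most $2^{-m}\sum_\alpha(2\rho)^{|\alpha|}/\sqrt{\alpha!}$. Hence $m=O(\ln n)$ suffices for the first inequality.

Write $P(x)=e^{-|x|^2/2}\langle g,\psi(x)\rangle$, with $g$ standard Gaussian and $\psi$ a polynomial map of degree at most $m$. Let $\mathcal U=\{\psi(x)/|\psi(x)|:\psi(x)\neq0\}$. Suppose that $\mathcal U$ contains $N\ge e^d$ points at mutual distance at least $\eta$, where $\eta\le2$.

A random hyperplane through the origin separates any two of these points with probability at least $\eta/\pi$. So some $J=\lceil2\pi\ln N/\eta\rceil\ge d$ hyperplanes give the points distinct strict sign patterns. Warren's theorem [22] states that $J\ge d$ polynomials of degree at most $m$ in $d$ variables have at most $(4emJ/d)^d$ strict sign patterns. Thus $N^{1/d}\le C(m/\eta)\ln N^{1/d}$, which gives $N\le(Cm/\eta)^{2d}$.

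Dudley's bound and Gaussian concentration now give $\mathbb E\sup_{u\in\mathcal U}\langle g,u\rangle^2\le Cd\ln(2m)$. The second inequality in (4) follows by Cauchy–Schwarz. ∎

The next lemma is our main tool. For $a>0$ and the standard normal tail $\bar\Phi$, define
$$p(a):=\frac{\bar\Phi(a+2)}{a+1},\qquad H(a):=\frac{(a+2)^2}{p(a)}\le C(a+2)^4e^{(a+2)^2/2}.\tag{5}$$

**Lemma 4 (Learning about a point without querying it).** *Let $\mu$ be a continuous function fixed before round $t$, and let $x_t$ maximize $\mu+Z_t$. Suppose that $\sigma_{t-1}(z)>0$ and*
$$\mathbb E_{t-1}\max_x(\mu+Z_t)(x)\le\mu(z)+a\,\sigma_{t-1}(z).\tag{6}$$
*Then, with conditional probability at least $p(a)$,*
$$\sigma_t^{-2}(z)\ge\sigma_{t-1}^{-2}(z)+\frac1{(a+2)^2(\lambda+\bar\sigma_{t-1}^2)}.\tag{7}$$

**Proof.** Put $\sigma=\sigma_{t-1}(z)$, $c(x)=k_{t-1}(x,z)/\sigma^2$ and $g=Z_t(z)/\sigma$. The process $Z^\perp=Z_t-g\sigma c$ is independent of $g$ and vanishes at $z$. Hence
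$$Y:=\max_x(\mu+Z^\perp)(x)-\mu(z)\ge0.$$
Jensen's inequality and (6) give $\mathbb E_{t-1}Y\le a\sigma$. By Markov's inequality and independence, the event $\{Y\le(a+1)\sigma,\ g\ge a+2\}$ has probability at least $p(a)$.

Comparing the values at $x_t$ and $z$ gives $g\sigma\le Y+g\sigma c(x_t)$. On the event above, therefore, $c(x_t)\ge1/(a+2)$. By (1),
$$\sigma_t^2(z)=\sigma^2\Big(1-\frac{\sigma^2c(x_t)^2}{\lambda+\sigma_{t-1}^2(x_t)}\Big),$$
and (7) follows from $(1-u)^{-1}\ge1+u$. ∎

We call a round *favourable* for $z$ if (6) holds, and a *success* if (7) holds as well. Each success raises $\sigma^{-2}(z)$ by at least
$$\kappa:=\frac1{(a+2)^2(1+\lambda)}\le1.$$
We also write $s_t^2:=\mathbb E_{t-1}\sigma^2_{t-1}(x_t)$.

## B Efficiency Analysis for the Thompson Design

Here $\mu=0$, so round $t$ is favourable for $z$ when $W_{t-1}\le a\sigma_{t-1}(z)$. Points with $k(z,z)=0$ can be ignored.

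### B.1 Proof of Theorem 1

By (2), $W_{t-1}\le\sqrt{\ell_n}(s_t+1/n)$. By Lemma 1(i) and (iii), with probability at least $1-\delta/2$,
$$\sum_{t\le n}W_{t-1}^2\le2\ell_n\big(2(2\lambda+1)\gamma_n+2\ln(2/\delta)+1\big)\le\Lambda:=8(1+\lambda)\ell_n\Gamma.$$
In that case at least $n/2$ rounds have $W_{t-1}^2\le2\Lambda/n$.

For a net point $z$, let $F_z$ and $J_z$ count its favourable rounds and its successes up to round $n$. By Lemma 4, Lemma 1(iii) and a union bound, with probability at least $1-\delta/2$ every net point satisfies
$$p(a)F_z\le2J_z+2\ln(2K_n/\delta)\le2(1+J_z)\ln(2K_n/\delta).$$

Work on both events. If $\sigma_n^2(z)\ge2\Lambda/(na^2)$, then $F_z\ge n/2$, because variances decrease with time. In all cases $\sigma_n^{-2}(z)\ge\kappa(1+J_z)$. Hence every net point satisfies
$$\sigma_n^2(z)\le\max\Big\{\frac{2\Lambda}{na^2},\ \frac{4(1+\lambda)H(a)\ln(2K_n/\delta)}n\Big\}.$$
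Take $a^2=\frac12\ln\Gamma$, so that $H(a)\le C\sqrt\Gamma$ by (5). Finally, $k-k_n$ is positive semi-definite, so passing from the net to $D$ increases $\sigma_n$ by at most $1/n$. ∎

### B.2 Proof of Theorem 2

Identify $D$ with a spanning subset of the unit ball of $\mathbb R^r$, so that $k(x,x')=\langle x,x'\rangle$. With $V_t=\lambda I+\sum_{s\le t}x_sx_s^T$, we have $k_t(x,x')=\lambda x^TV_t^{-1}x'$. Thus $x_t$ maximizes $\langle\theta,x\rangle$ for $\theta\sim\mathcal N(0,V_{t-1}^{-1})$.

**Part (a).** Put $w_t=W_t/\sqrt\lambda$. We show that $w_t^{-2}$ grows at rate at least $1/(rL)$. Implied constants in this part may depend on the instance and on the sample path.

We first need two crude bounds. Since $\gamma_n=O(\ln n)$, Theorem 1 with $\delta=n^{-2}$ and the Borel–Cantelli lemma give $\bar\sigma_t=O(\ln t/\sqrt t)$ almost surely. Since $V_t\preceq(\lambda+t)I$, Jensen's inequality gives $w_t\ge c/\sqrt{\lambda+t}$, where $c=\mathbb E\max_x\langle g,x\rangle>0$ and $g\sim\mathcal N(0,I_r)$.

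Condition on the past, and define
$$h(g)=\max_{x\in D}\langle g,V_{t-1}^{-1/2}x\rangle,\qquad y(g)=\nabla h(g).$$
The vector $\xi=V_{t-1}^{-1/2}x_t$ has the law of $y(g)$. Gaussian integration by parts gives
$$\Omega:=\mathbb E[h(g)(gg^T-I)]=\mathbb E[y(g)g^T].$$
This matrix is symmetric and has trace $w_{t-1}$. It is positive semi-definite because, by convexity of $h$, the function $\langle u,y(g)\rangle$ is nondecreasing in the direction $u$.

Apply Jensen's inequality to the eigenvalues of $\Omega$, and then Lemma 2:
$$\frac{w_{t-1}^{3/2}}{\sqrt r}\le\operatorname{tr}\Omega^{3/2}=\mathbb E\langle g,\Omega^{1/2}y(g)\rangle\le\sqrt{L\,\mathbb E_{t-1}[\xi^T\Omega\xi]}.$$
Hence $X_t:=\xi^T\Omega\xi/w_{t-1}^3$ satisfies $\mathbb E_{t-1}X_t\ge1/(rL)$.

Next, $V_t=V_{t-1}^{1/2}(I+\xi\xi^T)V_{t-1}^{1/2}$. A change of Gaussian density and a Taylor expansion give
$$w_t=\mathbb E_g\Big[h(g)\sqrt{1+|\xi|^2}\,e^{-\langle\xi,g\rangle^2/2}\Big]=w_{t-1}-\tfrac12\xi^T\Omega\xi+O(\bar\sigma_{t-1}^5).$$
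By convexity of $w\mapsto w^{-2}$ and the two crude bounds,
$$w_t^{-2}\ge w_{t-1}^{-2}+X_t-O\big((\ln t)^5/t\big).$$

Also $0\le X_t\le\bar\sigma_{t-1}^2/(\lambda w_{t-1}^2)=O(\ln^2t)$, so $\sum_t\mathbb E_{t-1}X_t^2/t^2<\infty$ almost surely. The martingale strong law gives $\sum_{t\le n}(X_t-\mathbb E_{t-1}X_t)=o(n)$. Therefore $\liminf_n w_n^{-2}/n\ge1/(rL)$.

**Part (b).** Fix $z\in D$, $a>0$ and $0<\varepsilon<1$, and consider the rounds in $((1-\varepsilon)n,n]$. If one of them is not favourable for $z$, then part (a) gives, as $n\to\infty$,
$$\sigma_n^2(z)\le(1+o(1))\frac{\lambda rL}{(1-\varepsilon)na^2}.$$
Otherwise, by Lemma 4 and the martingale strong law, these rounds contain at least $\varepsilon np(a)-o(n)$ successes. Since $\bar\sigma_t\to0$, each success raises $\sigma^{-2}(z)$ by at least $(1-o(1))/(\lambda(a+2)^2)$. Thus
$$G(r,K)\le\max\Big\{\frac{rL}{(1-\varepsilon)a^2},\ \frac{H(a)}\varepsilon\Big\}.$$
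Take $a^2=2(1-\varepsilon)\ln(rL)$. As $r\to\infty$, (5) gives $H(a)\le(rL)^{1-\varepsilon+o(1)}$, so the first term dominates. Since $\varepsilon$ is arbitrary, (b) follows.

**Part (c).** The instance consists of a covering of a sphere and one point orthogonal to it. Put $m=r-1$, and define $\rho\in(0,1)$ by $(1-\rho^2)^{m/2}=m^3/K$.

*The covering.* In the unit sphere of $\mathbb R^m$, a cap $\{x:\langle u,x\rangle\ge\rho\}$ projects onto an $(m-1)$-dimensional ball of radius $\sqrt{1-\rho^2}$. Its normalized measure is therefore at least $(1-\rho^2)^{m/2}/(2m)=m^2/(2K)$. So $K-1$ uniform points all miss it with probability at most $e^{-m^2/4}$.

Take a union bound over $u$ in a $1/m$-net, which has at most $(3m)^m$ points. For large $m$ we obtain a set $U$ of $K-1$ unit vectors with
$$\max_{x\in U}\langle\theta',x\rangle\ge(\rho-1/m)|\theta'|\qquad\text{for all }\theta'\in\mathbb R^m.$$
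Since $\ln K/\ln r\to\infty$, the number $L':=m(\rho-1/m)^2$ equals $(1+o(1))L$. Let $D=U\cup\{z\}$, with $z=e_r$.

*The maximum over $U$ is large.* The matrix $V_{t-1}$ is block diagonal. Write $\theta=(\theta',\theta_r)$, and let $\nu_1,\dots,\nu_m$ be the eigenvalues of the first block. For $t\le n$ their mean is at most $\bar\nu=(n+\lambda m)/m$. For $s>0$, the function $\nu\mapsto\ln(1+s/\nu)$ is convex and decreasing, so
$$\mathbb E_{t-1}e^{-s|\theta'|^2/2}=\prod_i(1+s/\nu_i)^{-1/2}\le(1+s/\bar\nu)^{-m/2}.$$
The lower-tail Chernoff bound for $\chi_m^2$ therefore applies to $\bar\nu|\theta'|^2$. Except with conditional probability $e^{-m\varepsilon^2/4}$,
$$\max_{x\in U}\langle\theta',x\rangle\ge u_n:=\sqrt{\frac{(1-\varepsilon)mL'}{n+\lambda m}}.$$

*The point $z$ is rarely queried.* Put $a^2=2(1+\varepsilon)\ln(rL)$. Once $z$ has been queried $a^2/u_n^2$ times, $\theta_r$ has variance at most $u_n^2/a^2$. Each later round $t\le n$ then selects $z$ with probability at most
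$$b:=(rL)^{-1-\varepsilon}+e^{-m\varepsilon^2/4}.$$
Let $N_n$ be the number of queries at $z$ up to round $n$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely
$$\limsup_n\frac{N_n}n\le\frac{a^2}{(1-\varepsilon)mL'}+b=\Big(\frac{1+\varepsilon}{1-\varepsilon}+o(1)\Big)\frac{2\ln(rL)}{rL},$$
where $o(1)$ refers to $r\to\infty$. Since $\sigma_n^2(z)=\lambda/(\lambda+N_n)$ and $\varepsilon$ is arbitrary, (c) follows. ∎

## C Dynamics of the Thompson Design

### C.1 Useful Lemmas and Definitions

The construction separates what makes a point win from what the point reveals. Dense sign vectors and coordinate vectors of equal length carry the same information on average. The dense vectors, however, attain a much larger Gaussian maximum.

**Construction.** Choose $\varrho>0$ so small that $c_{ij}:=1-\varrho(A_{ij}-A_{jj})\in[1/2,2]$ for all $i,j$. Put $c_i(p)=\sum_jc_{ij}p(j)$. Then
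$$c_i(p)-c_{i'}(p)=-\varrho\big((Ap)_i-(Ap)_{i'}\big).\tag{8}$$
Split $x\in\mathbb R^{qm}$ into $q$ blocks $x^{(i)}\in\mathbb R^m$, where $m\ge3$. Let $D^j$ consist of all $x$ with
$$x^{(j)}\in\{\pm m^{-1/2}\}^m,\qquad x^{(i)}\in\{\pm\sqrt{c_{ij}}\,e_l:l\le m\}\quad\text{for }i\ne j.$$
Every $x\in D^j$ has $|x^{(i)}|^2=c_{ij}$ for all $i$, including $i=j$.

Let $Q(p)$ be the block diagonal matrix with blocks $(c_i(p)/m)I_m$. Let $\mathcal Z$ be the space of symmetric matrices whose $q$ diagonal blocks all have trace zero, with the Frobenius inner product and norm. Then $xx^T-Q(e_j)\in\mathcal Z$ for $x\in D^j$. It is the orthogonal projection of $xx^T$ onto $\mathcal Z$, so its norm is at most $2q$.

For positive definite $V$, let $x(\theta)$ be the almost surely unique maximizer of $\langle\theta,x\rangle$ over $D$, where $\theta\sim\mathcal N(0,V^{-1})$. Let $\pi_V$ be its law, and put $F(V)=\mathbb E[x(\theta)x(\theta)^T]$. Each value of $\pi_V$ is the Gaussian measure of a fixed cone. Hence $\pi_V$ and $F(V)$ are smooth in $V$ and unchanged by rescaling $V$.

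**Lemma 5 (Best responses).** *If $m$ is large, then for every $p$ the law $\pi_{Q(p)}$ gives total mass at least $1-\varepsilon/2$ to the sets $D^j$ for which $j$ is an $\varepsilon$-best response to $p$.*

**Proof.** Up to a common factor, $\theta^{(i)}=c_i(p)^{-1/2}g^{(i)}$ with $g$ standard Gaussian. We have
$$\max_{x\in D^j}\langle\theta,x\rangle=m^{-1/2}\|\theta^{(j)}\|_1+\sum_{i\ne j}\sqrt{c_{ij}}\,\|\theta^{(i)}\|_\infty.$$
The sum has expectation $O(\sqrt{\ln m})$. After division by $\sqrt{2m/\pi}$, the maximum therefore tends in probability to $c_j(p)^{-1/2}$, uniformly in $p$. The claim follows from (8). ∎

**Lemma 6 (Departures from symmetry are not amplified).** *For $V=Q(p)$ and $\Delta\in\mathcal Z$,*
$$\langle\Delta,F(V)\rangle=0\qquad\text{and}\qquad\frac{d}{ds}\Big|_{s=0}\langle\Delta,F(V+s\Delta)\rangle\le0.$$

**Proof.** Both $D$ and the law of $\theta$ are invariant under sign changes of coordinates and permutations within blocks. So $F(V)$ is block diagonal with scalar blocks, which proves the first claim.

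Write $x=x(\theta)$. Differentiate the Gaussian density and use $\operatorname{tr}(V^{-1}\Delta)=0$. The derivative in the second claim equals $-\frac12\mathbb E[(\theta^T\Delta\theta)(x^T\Delta x)]$. By sign symmetry, this expectation is
$$2\sum_{l\ne l'}\Delta_{ll'}^2\,\mathbb E[\theta_lx_l\,\theta_{l'}x_{l'}]+\sum_{l,l'}\Delta_{ll}\Delta_{l'l'}\,\mathbb E[\theta_l^2x_{l'}^2].$$
The first sum is nonnegative, because a maximizer has $\theta_lx_l\ge0$ for every $l$.

For each $l$, let $\bar l$ be another coordinate in the same block. By permutation symmetry and the zero block traces, the second sum equals
$$\sum_l\Delta_{ll}^2\,\mathbb E[\theta_l^2(x_l^2-x_{\bar l}^2)]=\frac12\sum_l\Delta_{ll}^2\,\mathbb E[(\theta_l^2-\theta_{\bar l}^2)(x_l^2-x_{\bar l}^2)].$$
Each product on the right is nonnegative. Otherwise, exchanging $|x_l|$ and $|x_{\bar l}|$ and matching signs with $\theta$ would improve $x$. ∎

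### C.2 Proof of Theorem 3

Fix $m$ as in Lemma 5. The matrices $Q(p)$ form a compact set of positive definite matrices. By Lemma 6 and Taylor's theorem, $\langle\Delta,F(Q(p)+\Delta)\rangle\le O(\|\Delta\|^3)$ uniformly in $p$. With Lemma 5, this gives $\eta>0$ such that for all $p$ and all $\Delta\in\mathcal Z$ with $\|\Delta\|\le\eta$:

1. $\pi_{Q(p)+\Delta}$ selects an $\varepsilon$-best response to $p$ with probability at least $1-\varepsilon$.
2. $\langle\Delta,F(Q(p)+\Delta)\rangle\le\|\Delta\|^2$.

Take $k(x,x')=(\lambda/t_0)\,x^TQ(p_0)^{-1}x'$, which satisfies $k(x,x)\le1$ for large $t_0$. Then $k_t(x,x')=\lambda x^TV_t^{-1}x'$, where $V_t=t_0Q(p_0)+\sum_{s\le t}x_sx_s^T$. With $Y_t=x_tx_t^T-Q(e_{j_t})$, we have
$$\frac{V_t}{t_0+t}=Q(p_t)+\Delta_t,\qquad\Delta_0=0,\qquad\Delta_t=\Delta_{t-1}+\frac{Y_t-\Delta_{t-1}}{t_0+t}\in\mathcal Z.$$

Let $\tau$ be the first time at which $\|\Delta_t\|>\eta$. On $\{t\le\tau\}$, property 2 gives $\mathbb E_{t-1}\langle\Delta_{t-1},Y_t-\Delta_{t-1}\rangle\le0$. Since $\|Y_t-\Delta_{t-1}\|\le4q$,
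$$\mathbb E_{t-1}\|\Delta_t\|^2\le\|\Delta_{t-1}\|^2+\frac{16q^2}{(t_0+t)^2}.$$
Hence $\mathbb E\|\Delta_{t\wedge\tau}\|^2\le16q^2/t_0$ for all $t$, and so $\mathbb P[\tau<\infty]\le16q^2/(t_0\eta^2)$. On $\{\tau=\infty\}$, property 1 applies in every round. ∎

### C.3 Proof of Corollary 1

Take $q=6$, $A_{jl}=\cos((j-l)\pi/3-\pi/4)$, $\varepsilon=10^{-3}$ and $p_0=e_1$. With $\omega=e^{\mathrm i\pi/3}$, put
$$z_t=\sum_lp_t(l)\,\omega^l,\qquad S_t=(t_0+t)z_t=S_{t-1}+\omega^{j_t}.$$
Let $\psi_t$ be the angle from $z_{t-1}$ to $\omega^{j_t}$, with $\psi_t=0$ if $z_{t-1}=0$. Then
$$(Ap_{t-1})_{j_t}=|z_{t-1}|\cos(\psi_t-45^\circ),$$
while the best payoff is at least $|z_{t-1}|\cos30^\circ$.

Suppose that $|z_{t-1}|\ge0.1$. Since $\cos30^\circ-0.01>\cos35^\circ$, every $\varepsilon$-best response has $\psi_t\in[10^\circ,80^\circ]$. On the event of Theorem 3, it follows that
$$\mathbb E_{t-1}\cos\psi_t\ge0.17\qquad\text{and}\qquad\mathbb E_{t-1}\sin\psi_t\ge0.17.\tag{9}$$

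*The radius stays positive.* By Azuma's inequality and a union bound, with probability tending to one as $t_0\to\infty$,
$$\sum_{s\le t}(\cos\psi_s-\mathbb E_{s-1}\cos\psi_s)\ge-0.07(t_0+t)\qquad\text{for all }t.$$
We have $|S_0|=t_0$ and $|S_t|\ge|S_{t-1}|+\cos\psi_t$. On both events, induction using (9) gives $|z_t|\ge0.1$ for all $t$.

*The angle diverges.* In round $t$ the argument of $z_t$ changes by $\sin\psi_t/|S_{t-1}|+O((t_0+t)^{-2})$. The error terms are summable. The centered terms have summable conditional variances, so their sum converges almost surely. By (9), the conditional mean of the main term is at least $0.17/(t_0+t)$. Thus $z_t$ winds around the origin infinitely often while staying at distance at least $0.1$, and does not converge.

Consequently the empirical distribution does not converge. If $nk_n$ converged, then so would $nV_n^{-1}$, because $D$ spans $\mathbb R^{qm}$. Since $V_n/n$ is bounded, it would converge too, and so would the block traces $c_i(p_n)$. By (8), these determine $z_n$ through a linear map, which is a contradiction. ∎

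## D Regret Analysis for Rescaled GP-BTS

Call round $t$ *good* if $|f-\mu_{\mathcal S(t)}|\le\beta\sigma_{t-1}$ on all of $D$. This event is determined before $Z_t$ is drawn. The following count adapts an idea of [19].

**Lemma 7 (Number of rounds that are not good).** *In expectation, at most $\tau_M+1$ of the first $T$ rounds are not good.*

**Proof.** By Lemma 1(ii), with probability at least $1-1/T$ we have $|f-\mu_s|\le(\beta/2)\sigma_s$ for all $s\le T$. The complementary event contributes at most one to the expectation, so assume that this bound holds.

Put $\iota_s=\frac12\ln(1+\sigma_{s-1}^2(x_s)/\lambda)$. By (1) and Cauchy–Schwarz, $\sigma_{s-1}\le e^{\iota_s}\sigma_s$. A round $t$ that is not good therefore has $\sum_{t-M<s<t}\iota_s>\ln2$.

Scanning forward in time, select such rounds greedily, at least $M$ apart. If $N$ are selected, then at most $NM$ rounds are not good. The windows $(t-M,t)$ of the selected rounds are disjoint and contain at most $NM$ queries in total. Deleting all other queries can only increase their $\iota_s$. Hence $N\ln2\le\gamma_{NM}$, so $NM\le2M\gamma_{NM}$ and $NM\le\tau_M$. ∎

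### D.1 Proof of Theorem 4

Since $|f|\le B$, the rounds that are not good cost at most $2B(\tau_M+1)$ in expectation.

Put $a^2=\frac12\ln\Gamma$, so that $v_t=v:=\beta/a$. As in [1], we split the regret at the sampled maximum. Define
$$U_t:=\mathbb E_{t-1}\max_x\big(\mu_{\mathcal S(t)}+vZ_t\big)(x).$$
In a good round, (2) gives
$$U_t-\mathbb E_{t-1}f(x_t)\le\beta s_t+v\sqrt{\ell_T}\,(s_t+1/T).$$
By Lemma 1(i) and Cauchy–Schwarz, $\mathbb E\sum_{t\le T}s_t\le\sqrt{(2\lambda+1)T\gamma_T}$. So the expected sum of these terms is within the first term of the theorem.

It remains to bound $f(x^\star)-U_t$. Let $\mathcal T$ be the set of good rounds in which this difference is positive. For $t\in\mathcal T$,
$$\mu_{\mathcal S(t)}(x^\star)\le U_t<f(x^\star)\le\mu_{\mathcal S(t)}(x^\star)+av\,\sigma_{t-1}(x^\star).$$
Thus $f(x^\star)-U_t\le\beta\sigma_{t-1}(x^\star)$. Moreover, the round is favourable for $x^\star$ in the sense of Lemma 4, with $\mu=\mu_{\mathcal S(t)}/v$.

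For independent arms, such rounds are charged to pulls of the optimal arm [2]. We charge them to successes instead. At the $j$-th success, $\sigma_{t-1}^{-2}(x^\star)\ge1+\kappa(j-1)\ge\kappa j$. Fix $u>0$. The sum of $\sigma_{t-1}(x^\star)$ over successes with $\sigma_{t-1}(x^\star)>u$ is then at most
$$\sum_{j\le1/(\kappa u^2)}(\kappa j)^{-1/2}\le\frac2{\kappa u}.$$
Membership in $\mathcal T$ is determined before the round, and each round in $\mathcal T$ is a success with conditional probability at least $p(a)$. Therefore
$$\mathbb E\sum_{t\in\mathcal T}\sigma_{t-1}(x^\star)\le\inf_{u>0}\Big(Tu+\frac2{\kappa\,p(a)\,u}\Big)=\sqrt{8(1+\lambda)H(a)T}.$$
Since $H(a)\le C\sqrt\Gamma$, these rounds contribute at most $C\beta\sqrt{(1+\lambda)T}\,\Gamma^{1/4}$. This is also within the first term of the theorem. ∎
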